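# A Short Proof of the Discount Error Bound for Sparse Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Solving a Markov decision process with a reduced discount factor changes its optimal value function. The main theorem of Petrik and Scherrer bounds this change when rewards are sparse. Their argument matches rewards to a periodic schedule, and its last step is incorrect. We prove the theorem, with the same constants, from one subtraction of Bellman equations and three one-line estimates. The published sparsity assumption is degenerate when imposed at every state, so we prove the same inequality under a weaker condition, which Tetris satisfies for discount factors near one. The proof also allows bursts of rewards, at an additive cost that is nearly optimal. Finally, we show that the inequality is false if sparsity is assumed from one initial state only.

## 1 Introduction

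Approximate dynamic programming sometimes finds better policies when the true discount factor $\gamma$ is replaced by a smaller one, $\beta$. Petrik and Scherrer [5] observed this in Tetris. They explained it by weighing the reduced approximation error against the *discount error*, the distance between the two optimal value functions. They give a general bound on the discount error [5, Theorem 2] and then, as their main result, a bound for sparse rewards [5, Theorem 10]. The general bound has been reused and refined [3, 4]. The sparse bound is also cited in later work [2], but we know of no second proof of it.

The argument in [5] builds, by induction, an injection from the reward times into the multiples of an integer $q$. It then finds a threshold beyond which $\gamma^i-\beta^i$ decreases, sets aside the rewards mapped below the threshold, and sums the rest. We need none of these steps. The discount error is at most a fixed fraction of the largest optimal value, and the whole theorem follows from two estimates of that one number.

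The ingredients are known. The comparison with the largest value is implicit in the proof of [5, Theorem 2], and the fixed-policy identities behind it appear in [7, 8]. Summation by parts and splitting a return at a fixed time are standard [6]. Our burst allowance is modeled on the traffic constraints of network calculus [1]. What we add is the observation that these tools suffice for the sparse bound, and examples showing where the bound stops being true.

Section 2 states the published theorem. Section 3 proves the comparison with the largest value, and Section 4 derives the theorem from it. Section 5, on which the proof does not depend, shows that two other readings of the theorem are false.

## 2 Framework and Notations

We consider a Markov decision process (MDP) with finitely many states and actions and non-negative rewards $r(s,a)$. Let $0\le\beta<\gamma<1$. For $\delta\in\{\beta,\gamma\}$, the optimal value function $v_\delta$ satisfies the Bellman equation
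$$v_\delta=\max_\pi\,(r_\pi+\delta P_\pi v_\delta),$$
and a policy attaining the maximum is optimal from every state [6]. Here $r_\pi$ and $P_\pi$ are the reward vector and transition matrix of $\pi$. Non-negativity of the rewards gives $0\le v_\beta\le v_\gamma$.

Fix a $\gamma$-optimal policy $\pi$. Let $R_i$ be its reward at time $i$, and let $\mathbf E_s$ denote expectation from the initial state $s$. For an integer $q\ge1$ and a real $k\ge0$, put
$$e_d=\|v_\gamma-v_\beta\|_\infty,\qquad V=\|v_\gamma\|_\infty,\qquad c=\frac{\gamma-\beta}{1-\beta}<1,$$
$$u_\delta=\frac1{1-\delta^q},\qquad \rho=\max_s\mathbf E_s\Big[\sum_{0\le i\le k}\gamma^iR_i\Big].$$

Theorem 10 of [5] assumes that, with probability one,
$$R_i\in\{0,1\}\quad\text{and}\quad\sum_{i=0}^mR_i\le\lfloor m/q\rfloor\quad\text{for all }m\ge0, \tag{1}$$
and that, for some $\phi\in(0,\gamma)$,
$$\beta\le\gamma-\phi,\qquad k=\frac{-\log(1-\gamma)}{\log\gamma-\log(\gamma-\phi)}. \tag{2}$$
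Its conclusion is
$$e_d\le\gamma^k(u_\gamma-u_\beta)+\rho=\frac{\gamma^k(\gamma^q-\beta^q)}{(1-\gamma^q)(1-\beta^q)}+\rho. \tag{3}$$

The statement in [5] names no initial state, either in (1) or in $\rho$. Its model has no distinguished state, and its conclusion is a maximum over all states. We therefore read (1) as holding from every state, and take the maximum in $\rho$. We return to this choice in Remark 5 and Section 5.

## 3 Error Bounds

We begin with a bound that makes no use of sparsity.

**Lemma 1.** *The discount error satisfies $e_d\le cV$.*

*Proof.* Subtracting $v_\beta\ge r_\pi+\beta P_\pi v_\beta$ from $v_\gamma=r_\pi+\gamma P_\pi v_\gamma$ gives
$$0\le v_\gamma-v_\beta\le(\gamma-\beta)P_\pi v_\gamma+\beta P_\pi(v_\gamma-v_\beta).$$
Since $P_\pi$ is stochastic, $e_d\le(\gamma-\beta)V+\beta e_d$. $\square$

*Remark 2.* Inserting $V\le\|r\|_\infty/(1-\gamma)$ gives the general bound [5, Theorem 2]:
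$$e_d\le\frac{\gamma-\beta}{(1-\beta)(1-\gamma)}\|r\|_\infty.$$

## 4 Sparse Rewards

We now bound $V$ using sparsity. The following assumption is weaker than (1): it concerns only expectations, permits real rewards, and allows a burst of size $b$.

**Assumption 3** (Sparse rewards with bursts). There is $b\ge0$ such that $\mathbf E_s\big[\sum_{i=0}^mR_i\big]\le\lfloor m/q\rfloor+b$ for all states $s$ and all $m\ge0$.

**Theorem 4.** *Suppose that Assumption 3 holds, or only that $V\le\gamma^qu_\gamma+b$ with $b\ge0$. Then for every $\beta\in[0,\gamma)$ and every $k\ge0$,*
$$e_d\le\gamma^k(u_\gamma-u_\beta+b)+\rho.$$
*In particular, taking $b=0$, condition (1) implies (3).*

*Proof.* Since $\gamma^i=(1-\gamma)\sum_{m\ge i}\gamma^m$, Assumption 3 gives, for every $s$,
$$v_\gamma(s)=(1-\gamma)\sum_{m\ge0}\gamma^m\,\mathbf E_s\Big[\sum_{i=0}^mR_i\Big]\le(1-\gamma)\sum_{m\ge0}\gamma^m\big(\lfloor m/q\rfloor+b\big)=\gamma^qu_\gamma+b. \tag{4}$$
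The rewards after time $k$ contribute at most $\gamma^{\lfloor k\rfloor+1}V$ to $v_\gamma(s)$, by the Markov property. Hence
$$V\le\rho+\gamma^kV. \tag{5}$$
Factoring $\gamma^q-\beta^q$ and $1-\beta^q$ gives
$$u_\gamma-u_\beta=u_\gamma\,\frac{\gamma^q-\beta^q}{1-\beta^q}=c\,u_\gamma\,\frac{\sum_{j=0}^{q-1}\gamma^{q-1-j}\beta^j}{\sum_{j=0}^{q-1}\beta^j}\ge c\,\gamma^qu_\gamma. \tag{6}$$
Now apply Lemma 1, (5), (4) and (6) in turn, using $c<1$:
$$e_d\le cV\le\rho+\gamma^kcV\le\rho+\gamma^k(c\,\gamma^qu_\gamma+b)\le\rho+\gamma^k(u_\gamma-u_\beta+b).\qquad\square$$

The proof does not use the special value of $k$ in (2). Omitting (5) gives the further bound $e_d\le u_\gamma-u_\beta+cb$, which involves neither $k$ nor $\rho$ and tends to zero as $\beta\to\gamma$.

*Remark 5.* At $m=0$, condition (1) says that $R_0=0$. Imposed at every state, it forces $v_\gamma=0$, so the published theorem is degenerate when read literally. Our proof does not use this fact, and it has content in two ways. It gives (3) unchanged whenever $V\le\gamma^qu_\gamma$, that is, whenever no state is worth more than unit rewards at times $q,2q,\dots$. With $b=1$, it covers all processes whose unit rewards are at least $q$ steps apart.

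As an illustration, consider Tetris on a $10\times20$ board, with one unit of reward per line. A board with no full row has at most 180 occupied cells. A piece adds 4 cells and a line removes 10, so from any state $\sum_{i=0}^mR_i\le18+0.4(m+1)$. The first equality in (4) then gives
$$V\le18+\frac{0.4}{1-\gamma}.$$
For $q=2$ we have $\gamma^2u_\gamma=u_\gamma-1\ge 0.5/(1-\gamma)-1$. Thus $V\le\gamma^2u_\gamma$ whenever $\gamma\ge0.995$, and (3) holds for Tetris with no extra term. This includes moves that clear several lines, which (1) excludes.

## 5 Bound Tightness

There are two natural ways to remove the degeneracy of (1). One can allow one more reward, or impose the condition from a single initial state. We show that (3) is false after either change.

Each example is an eventually periodic reward sequence. Such a sequence is produced by a finite one-action MDP, namely a path from a state $s_0$ into a cycle. We take $\phi=\gamma-\beta$ and $k$ as in (2), and write
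$$\Delta=v_\gamma(s_0)-v_\beta(s_0)-\gamma^k(u_\gamma-u_\beta)-\rho.$$
If $\Delta>0$, then (3) fails. Under Assumption 3, Theorem 4 gives $\Delta\le b$. This is optimal to within $1/q$.

**Proposition 6.** *For all $q\ge1$, $b\ge1$ and $\epsilon>0$, some example satisfies Assumption 3 and has $\Delta>b-1/q-\epsilon$. For $b=1$ its rewards lie in $\{0,1\}$. Hence, for $q\ge2$, (3) fails if $\lfloor m/q\rfloor$ is replaced by $\lfloor m/q\rfloor+1$ in (1).*

*Proof.* Place unit rewards at times $1,1+q,1+2q,\dots$, and add $(b-1)/N$ at each of the times $1,\dots,N$. Any $m+1$ consecutive rewards sum to at most $\lfloor m/q\rfloor+b$, so Assumption 3 holds.

Fix $k\in(0,q)$ and set $\beta=\gamma(1-\gamma)^{1/k}$, so that (2) holds. The sum defining $\rho$ has at most $q$ terms, so $\rho\le1+q(b-1)/N$. As $\gamma\to1$ we have $\beta\to0$, and therefore $v_\beta(s_0)\to0$ and $u_\beta\to1$. Also $v_\gamma(s_0)=\gamma u_\gamma+b-1+o(1)$. Thus
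$$\Delta=\frac{\gamma-\gamma^k}{1-\gamma^q}+b-\rho+o(1)\ge\frac{k-1}{q}+(b-1)\Big(1-\frac qN\Big)+o(1).$$
Choose $k$ close to $q$ and $N$ large, and then $\gamma$ close to $1$. $\square$

Now impose (1) from $s_0$ only. If $\rho$ is also computed from $s_0$ only, a small example refutes (3). Take $q=2$, $\gamma=3/4$ and $\beta=3/8$, so that $k=2$, and place unit rewards at times $3,5,7,\dots$. No reward arrives by time $k$, yet
$$v_\gamma(s_0)-v_\beta(s_0)=\frac{27}{28}-\frac{27}{440}>0.9,\qquad\gamma^k(u_\gamma-u_\beta)=\frac97-\frac{36}{55}<0.64.$$
Maximizing $\rho$ over all states does not restore the bound, even with an added constant.

**Proposition 7.** *For each $q\ge2$, $\Delta$ is unbounded above on examples that satisfy (1) from $s_0$.*

*Proof.* Fix $\beta\in(0,1)$ and an integer $N\ge1$, and let $\gamma\to1$. By (2), $k\to\infty$ and $k=O(\log\frac1{1-\gamma})$, so $(1-\gamma)k^2\to0$. Let $n=\lfloor k\rfloor+1$.

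Start with unit rewards at times $q,2q,\dots$. For $j=1,\dots,N$, postpone the reward at time $jq$ to time $jqn+1$, which is vacant because $q\ge2$. Postponing rewards preserves (1) from $s_0$. Any $n$ consecutive times contain at most $k/q+1$ unmoved rewards and at most one postponed reward, so $\rho\le k/q+2$. Moreover,
$$v_\gamma(s_0)=u_\gamma-1+o(1),\qquad v_\beta(s_0)=u_\beta-\sum_{j=0}^N\beta^{jq}+o(1).$$
Since $(1-\gamma^k)u_\gamma=k/q+O((1-\gamma)k^2)$, we also have
$$\gamma^k(u_\gamma-u_\beta)=u_\gamma-u_\beta-k/q+o(1).$$
Together these give $\Delta\ge\sum_{j=0}^N\beta^{jq}-3+o(1)$. The sum is arbitrarily large for $N$ large and $\beta$ close to $1$. $\square$

The argument in [5] follows trajectories from one initial state, so it would apply to these examples if it were correct. Its last equality replaces $\sum_{j\ge k,\ q\mid j}(\gamma^j-\beta^j)$ by $\gamma^k(u_\gamma-u_\beta)$. When $k$ is a positive multiple of $q$, that sum equals $\gamma^ku_\gamma-\beta^ku_\beta$, which is strictly larger. In our proof the factor $\gamma^k$ comes instead from (5), which relies on the maximum over all states.

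## 6 Conclusion and Future Work

The sparse-reward bound of Petrik and Scherrer follows from $e_d\le cV$ and elementary estimates of $V$, with no need to track individual rewards. It holds as published when sparsity is required at every state, and more generally whenever $V\le\gamma^qu_\gamma$. Bursts of size $b\ge1$ cost an additive term whose worst case lies between $b-1/q$ and $b$. Sparsity from a single initial state is not enough.

These results concern the discount error alone. To turn them into a guarantee that a lower discount factor improves play in Tetris, one would still need sharp estimates of the approximation error for the features in use.
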